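\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Lv}{\mathcal{L}_v}
\newcommand{\RG}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{Nonparametric volatility estimation in scalar diffusions with rough drift:\\ Minimax rates at all observation frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

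\begin{document}
\maketitle

\begin{abstract}
The volatility of a reflected scalar diffusion is estimated from $N$ observations at time distance $\Delta$. The drift is a nuisance parameter and may be as rough as a distribution. For a volatility of Sobolev smoothness $s\ge1$ and an $\alpha$-H\"older invariant density, the minimax $L^2$ rate in the interior of the state space is shown to be
\[
N^{-\frac{s}{2s+1}}\vee(\Delta/N)^{\frac{s}{2s+3}}\vee N^{-\frac{4\alpha s}{4\alpha s+2\alpha+s}},
\]
uniformly from a fixed time horizon to a fixed time step. In particular, a drift that is only bounded and measurable does not slow down the estimation, whatever the smoothness of the volatility and the frequency. The third term is a homogenization effect. The proofs combine exact moment equations, a higher order estimator of the reciprocal occupation density, and relative bounds on the transition density.
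\end{abstract}

\noindent\textbf{MSC2020 subject classification:} Primary 62M05; Secondary 62G05, 62C20, 60J60.

\section{Introduction}

Suppose that a scalar diffusion $X$ is recorded at the times
\[
0,\Delta,\dots,N\Delta=T.
\]
We want to recover its volatility $\sigma$, while the drift $b$ is unknown and of no interest. When $\Delta$ tends to zero quickly, one can smooth the squared increments, as proposed by Florens-Zmirou \cite{FZ}. A volatility of smoothness $s$ is then estimated at the rate $N^{-s/(2s+1)}$, see Hoffmann \cite{Ho} and, for a multivariate model with $N\Delta^2\to0$, Hoffmann and Ray \cite{HR}. When $\Delta$ is fixed the problem is ill-posed, and Gobet, Hoffmann and Rei{\ss} (GHR) \cite{GHR} obtained the rate $N^{-s/(2s+3)}$ by a spectral method. Chorowski \cite{Ch} connected the two theories. For $\sigma^2\in H^1$ and a bounded measurable drift, his locally averaged spectral estimator has the optimal rate $\Delta^{1/3}$ for fixed $T$ and the optimal rate $N^{-1/5}$ for fixed $\Delta$. He also asked for the joint asymptotics in $\Delta$ and $T$.

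In that result the drift is only one derivative rougher than the volatility. The same link, namely $s-1$ derivatives for the drift, is assumed in the low-frequency papers \cite{GHR,CT,NS}. It is explained in \cite[Section 3.3.6]{GHR} by the fact that the natural parameters of the sampled chain, the invariant density and the scale density, are only as smooth as the drift permits. This leaves open whether a smoother volatility is easier to estimate when the drift stays rough and $\Delta$ is not very small.

In this paper the minimax rate is determined as a function of all four quantities involved: $N$, $\Delta$, the smoothness $s$ of the volatility, and the H\"older exponent $\alpha$ of the invariant density. It turns out that the link between drift and volatility is not needed. At every frequency, a bounded measurable drift allows the same rate as a drift with $s-1$ derivatives. This remains true for distributional drifts down to an explicit threshold on $\alpha$, below which a different rate takes over.

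The estimator and the results are presented in the rest of this section. Section \ref{sec:disc} relates them to earlier work. The upper bound is proved in Section \ref{sec:HF} for high and in Section \ref{sec:LF} for low frequencies, and the lower bound in Section \ref{sec:LB}. The properties of the transition density are derived in Appendix \ref{sec:app}.

\subsection{Construction of the estimator}

We use the reflected model on $[0,1]$ of \cite{GHR,Ch}, parametrized by the volatility and the invariant density $\mu$. The $L^2$-Sobolev space of order $s$ is denoted by $H^s$, with $\|1\|_{H^s}=1$.

\begin{assumption}\label{ass:coef}
Fix $s\ge1$, $0<\alpha\le1$ and $0<d<1<D$. The pair $(\sigma,\mu)$ belongs to the set $\Theta=\Theta(s,\alpha,d,D)$ defined by
\[
d\le\sigma^2,\mu\le D,\qquad\|\sigma^2\|_{H^s}\le D,\qquad|\mu(x)-\mu(y)|\le D|x-y|^\alpha,\qquad\int_0^1\mu=1.
\]
\end{assumption}

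Put $\theta=2/\sigma^2$ and $\rho=\theta/\mu$. Let $X$ be the reflected diffusion with speed density $\mu$ and scale density $\rho$. Its generator on $L^2(\mu)$ and its Dirichlet form, with domain $H^1$, are
\[
Lf=\frac1\mu\Big(\frac{f'}\rho\Big)',\qquad\mathcal E(f)=\int_0^1\frac{(f')^2}\rho .
\]
If $\sigma^2\mu$ is Lipschitz, $X$ solves the reflected equation with volatility $\sigma$ and drift $b=(\sigma^2\mu)'/(2\mu)$. In general $(\sigma^2\mu)'$ is only a distribution.

\begin{assumption}\label{ass:samp}
The process $X$ is stationary, and $\Delta\le\Delta_0$, $T\ge T_0$ for fixed constants $\Delta_0,T_0>0$.
\end{assumption}

The loss is measured on $U=[a,1-a]$, with $0<a<1/2$ fixed. Define
\begin{equation}\label{eq:rate}
r=N^{-\frac{s}{2s+1}}\vee\Big(\frac\Delta N\Big)^{\frac{s}{2s+3}}\vee N^{-\frac{4\alpha s}{4\alpha s+2\alpha+s}},\qquad h=r^{1/s},\qquad\tau=\sqrt\Delta .
\end{equation}
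We speak of the \emph{high-frequency regime} if $h\ge C_0\tau$, and of the \emph{low-frequency regime} otherwise. Here $C_0$, and $C_1$ below, are large constants that do not depend on $N$, $\Delta$ or $(\sigma,\mu)\in\Theta$.

The estimator rests on the relation $\rho=\theta\cdot(1/\mu)$. The functions $\rho$ and $1/\mu$ are rough, but their local averages can be estimated accurately, and this suffices to fit a polynomial to the smooth factor $\theta$. We start with $1/\mu$. Set
\[
\delta=\frac{\alpha\wedge\frac14}{16s},\qquad M=\lceil1/\delta\rceil,\qquad B=2M+7,\qquad X^{i,k}=X_{(iB+k)\Delta},
\]
so that the sample is cut into blocks of $B$ steps. Let $n=\lfloor N/B\rfloor$ in the high and $n=\lfloor N/(2B)\rfloor$ in the low-frequency regime. Let $K_0=2^{j_0}$ and $K_1=2^{j_1}$ be the largest powers of two not exceeding $N^{1-3\delta}$ and $N^2h^{2s+1}$, respectively. The operator $\Pi_j$ averages a function or a measure over the dyadic intervals of length $2^{-j}$. We write $Q_j=\Pi_{j+1}-\Pi_j$ and $\Pi=\Pi_{j_0}$. Dyadic intervals of length $1/K_0$ are called cells.

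\begin{defn}\label{def:z}
For $0\le k\le M+3$ let $\nu_k$ be the empirical measure of $(X^{i,2k})_{0\le i<n}$. Put $\tilde\mu=\Pi\nu_0$ and $Y_k=\nu_k/\tilde\mu$. With $\mathcal I_j=\{i:j_0\le i<j,\ 2^{2i+j}\le N^2K_1\}$, define
\begin{gather*}
R_\ell=\sum_{\mathcal S\subset\{1,\dots,M\}}\binom{\ell+|\mathcal S|-1}{|\mathcal S|}\binom M{|\mathcal S|}^{-1}\prod_{k\in\mathcal S}(1-\Pi Y_k),\qquad
S_j=R_3-3R_4\sum_{i\in\mathcal I_j}Q_iY_{M+3},\\
\hat z=\frac1{\tilde\mu}\Big(R_1+\sum_{j_0\le j<j_1}\Pi\big[S_j\cdot Q_jY_{M+1}\cdot Q_jY_{M+2}\big]\Big).
\end{gather*}
\end{defn}

The information on $\rho$ comes from the increments. Let $J_i$ be the interval with endpoints $X^{i,0}$ and $X^{i,1}$, and let $\hat\Psi$ be the distribution function of $\nu_0$. We use the kernels
\[
\hat l(y,y')=\frac1{2n\Delta}\sum_{i<n}\I_{J_i}(y)\I_{J_i}(y'),\qquad\hat g(y,y')=\hat\Psi(y\wedge y')-\hat\Psi(y)\hat\Psi(y'),
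\]
and denote the corresponding integral operators, with respect to Lebesgue measure, by the same letters. Put $\kappa(\lambda)=(1-e^{-\Delta\lambda})/(\Delta\lambda)$. The next definition is needed only at low frequency.

\begin{defn}\label{def:pilot}
Let $\mathcal U$ consist of the pairs $(\lambda,u)\in[C_1^{-1},C_1]\times C^1([0,1])$ with $u(0)=0$ and $C_1^{-1}y(1-y)\le u'(y)\le C_1$. Let $(\tilde\lambda,\tilde u)$ be the first element of a fixed dense sequence in $\mathcal U$ at which
\[
\mathcal C(\lambda,u)=\|\hat lu'-\lambda\kappa(\lambda)\hat gu'\|_{L^2}
\]
is within $1/N$ of its infimum. Put $\tilde W=\tilde\lambda e^{-\Delta\tilde\lambda}\hat g\tilde u'$. On each cell, let $\hat u$ be the average of $\tilde u(X^{i,1})$ over the first $n_0=\lfloor dn/(2K_0)\rfloor$ indices $i\in[n,2n)$ for which $X^{i,0}$ lies in that cell.
\end{defn}

Fix a smooth probability density $\psi$ supported in $[-1,1]$ and let $m=\lceil s\rceil$. For $x\in U$ and $0\le j<m$ put $e_j(y)=((y-x)/h)^j$ and $\psi_j(y)=h^{-1}\psi((y-x)/h)e_j(y)$.

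\begin{defn}\label{def:est}
For $0\le i,j<m$ let $\hat G_{ij}=\int\phi_ie_j\hat z$, where
\[
(\phi_i,\hat V_i)=\begin{cases}\big(\hat l\psi_i,\ \int\psi_i\big)&\text{in the high-frequency regime,}\\[2pt]
\big(\tilde W\psi_i,\ -\int\psi_i'\hat u\big)&\text{in the low-frequency regime.}\end{cases}
\]
Let $\hat\theta(x)$ be the projection of $(\hat G^{-1}\hat V)_0$ onto $[2/D,2/d]$, and $\hat\sigma^2(x)=2/\hat\theta(x)$. If any of these quantities is undefined, set $\hat\sigma^2(x)=1$.
\end{defn}

\subsection{Convergence rate}

For bounded $T$ the path may miss a part of the state space. As in \cite{Ch}, we therefore consider the event that its occupation density is at least $v$:
\[
\Lv=\Big\{\frac1T\int_0^T\I_I(X_t)\,dt\ge v|I|\text{ for all intervals }I\subset[0,1]\Big\}.
\]

\begin{thm}\label{thm:up}
Under Assumptions \ref{ass:coef} and \ref{ass:samp}, for every $v>0$ there is a constant $C$, independent of $N$ and $\Delta$, such that
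\[
\sup_{(\sigma,\mu)\in\Theta}\E\Big[\I_{\Lv}\|\hat\sigma^2-\sigma^2\|_{L^2(U)}^2\Big]^{1/2}\le Cr .
\]
If $T\ge N^\epsilon$ for some $\epsilon>0$, the indicator can be omitted, with $C$ depending on $\epsilon$.
\end{thm}

\subsection{Optimality}

\begin{thm}\label{thm:low}
Under Assumptions \ref{ass:coef} and \ref{ass:samp}, for every $\epsilon>0$ there are $c>0$ and $N_0$, independent of $\Delta$, such that for $N\ge N_0$ every estimator $\check\sigma^2$ satisfies
\[
\sup_{(\sigma,\mu)\in\Theta}\P\big(\|\check\sigma^2-\sigma^2\|_{L^2(U)}\ge cr\big)\ge1-\epsilon .
\]
Moreover, if $v$ is small enough, then $\P(\Lv)$ is bounded away from zero uniformly in $T\ge T_0$ and $(\sigma,\mu)\in\Theta$. Hence $r$ is also the minimax rate for the risk in Theorem \ref{thm:up}.
\end{thm}

The first two terms of (\ref{eq:rate}) meet at $\Delta=N^{-2/(2s+1)}$. The third term dominates for fixed $T$ exactly when $\alpha<s/(4s+2)$, and for fixed $\Delta$ exactly when $\alpha<s/(4s+10)$. It never matters for $\alpha\ge1/4$.

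\begin{cor}\label{cor:bdd}
Let $s\ge1$. Over the reflected diffusions with $\sigma^2\ge d$, $\|\sigma^2\|_{H^s}\le D$ and a measurable drift with $\|b\|_\infty\le D$, the conclusions of Theorems \ref{thm:up} and \ref{thm:low} hold with the rate $N^{-s/(2s+1)}\vee(\Delta/N)^{s/(2s+3)}$.
\end{cor}

\begin{proof}
The invariant density is proportional to $\sigma^{-2}\exp(\int_0^\cdot2b/\sigma^2)$. Since $H^1\subset C^{1/2}$, the class lies in some $\Theta(s,1/2,d',D')$. For $\alpha=1/2$, the hypotheses used in Section \ref{sec:LB} have an arbitrarily small bounded drift.
\end{proof}

For $s=1$ the corollary contains both rates of \cite{Ch} and covers all frequencies between them. The high-frequency bound of \cite{Ch} is for the $L^1$ loss, outside an additional event of probability $\epsilon$, with a constant depending on $\epsilon$. Here the loss is $L^2$ and no such event is removed. For $s>1$ and fixed $\Delta$, the corollary gives the rate of \cite{GHR} without the assumption $b\in H^{s-1}$.

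\section{Discussion}\label{sec:disc}

\subsection{Connection to the Florens-Zmirou and the spectral estimators}

At high frequency, Definition \ref{def:est} looks for a polynomial $\vartheta$ with
\[
\frac1{2n\Delta}\sum_{i<n}\Big(\int_{J_i}\vartheta\hat z\Big)\Big(\int_{J_i}\psi_j\Big)=\int\psi_j,\qquad0\le j<m .
\]
The left side is a localized realized covariation, as in \cite{FZ}, but one of the two increments is taken in an estimated natural scale. Because the scale function is harmonic in the interior, the population equation is exact up to $O(e^{-c/\Delta})$. No expansion in $\Delta$ is made, and so no derivative of the drift appears.

The kernels $\hat l$ and $\hat g$ are those of the two bilinear forms in \cite{Ch}, evaluated on a subsample and on centred functions. Thus $(\tilde\lambda,\tilde u)$ approximately solves the eigenproblem of \cite{GHR,Ch}, which goes back to Hansen, Scheinkman and Touzi \cite{HST}. Those papers multiply the derivative of the eigenfunction by the invariant density. We compare local averages of this derivative with local averages of $1/\mu$, which avoids the product of two rough functions. As in \cite{CT,Ch}, the eigenproblem is analysed a posteriori, through its residual.

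\subsection{Connection to the estimation of integral functionals}

If $\mu(y)=1+t\sin(2\pi Ky)$, then the local mean of $1/\mu$ is $(1-t^2)^{-1/2}$. On scales above $1/K$ the process then resembles a diffusion with uniform invariant density and squared volatility $\sigma^2\sqrt{1-t^2}$. This is classical homogenization; see \cite{PS} for its effect on parametric estimation. Hence estimating $\sigma^2$ involves estimating a local version of $\int1/\mu$.

For independent data, such functionals have an elbow at $\alpha=1/4$, found by Bickel and Ritov \cite{BR} and Birg\'e and Massart \cite{BM}. Our lower bound uses their random signs. Definition \ref{def:z} takes the Haar expansion of the cubic term from Kerkyacharian and Picard \cite{KP}, and $R_\ell$ is a higher order correction in the spirit of \cite{RLTV}. The exponent of the third term in (\ref{eq:rate}) was found by Shen, Gao, Witten and Han \cite{SGWH} for the variance function in random design regression with a rough mean.

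The additional difficulty here is the dependence of the sample. For fixed $T$, the density $\mu$ cannot even be estimated consistently. We show that $\hat z$ estimates $1/(\Lambda\mu)$ for a random function $\Lambda$, and that $\Lambda$ cancels from the estimating equations.

\subsection{Extensions and limitations}

\paragraph{Adaptivity.} The estimator uses $s,\alpha,d,D$. For $\alpha\ge1/4$ it does not depend on $\alpha$. Adaptation to $s$, or to a small $\alpha$, is not treated.

\paragraph{Form of the estimator.} Unlike the estimator of \cite{Ch}, ours switches between two sets of equations, according to the known pair $(N,\Delta)$. It is designed to identify the minimax rate, and the long blocks make it unsuitable for moderate samples.

\paragraph{Boundary.} As in \cite{GHR,Ch}, the loss is restricted to the interior. We make no claim about the rate on all of $[0,1]$.

\section{High-frequency analysis}\label{sec:HF}

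Sections \ref{sub:prel}, \ref{sub:outline} and \ref{sub:tech} are valid in both regimes. The symbols $\lesssim$, $\sim$, $O(\cdot)$ and the constants $c,C>0$ are uniform in $N$, $\Delta$, $(\sigma,\mu)\in\Theta$ and all space variables. We write $\|\cdot\|_p$ for the norm of $L^p(\P)$; constants may depend on $p$.

\subsection{Preliminaries}\label{sub:prel}

In the proof of Theorem \ref{thm:up} we may assume that $N$ is large, since the loss is bounded. We may also assume $\alpha\le1/4$, since replacing $\alpha$ by $\alpha\wedge\frac14$ enlarges $\Theta$ and changes neither $r$ nor the estimator. Put $\varepsilon_N=(N\tau)^{-1/2}$ and $\eta=N^{-1/4+4\delta}$. From $T\ge T_0$ we get $\tau\gtrsim N^{-1/2}$ and $\varepsilon_N\lesssim N^{-1/4}$. The choice of $\delta$ ensures $8\delta\le1/(4s+2)$ and $(1-3\delta)(1+4\alpha)\ge1$. Together with (\ref{eq:rate}), this gives $N\lesssim K_1\lesssim N^2$ and
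\begin{equation}\label{eq:par}
\eta^2+K_0^{-4\alpha}+K_1^{-2\alpha}+\frac{N^{1/2}}{K_0}+\Big(\frac1{Nh}\Big)^{1/2}+\Big(\frac\Delta{Nh^3}\Big)^{1/2}\lesssim r,\qquad\frac{K_1}{N^2}\le r^2h .
\end{equation}

Let $P_t$ be the transition operator and $p_t$ its symmetric density with respect to $\mu$. The next two lemmas only require $\mu$ and $\rho$ to be continuous and bounded above and below. They are proved in Appendix \ref{sec:app}.

\begin{lem}\label{lem:heat}
For $t$ in a bounded interval and $\zeta=1+(x-y)^2/t$:
\begin{enumerate}
\item[(i)] $t^{-1/2}e^{-C\zeta}\lesssim p_t(x,y)\lesssim t^{-1/2}e^{-c\zeta}$, and $\P(\sup_{t'\le t}|X_{t'}-X_0|>u\sqrt t\mid X_0)\lesssim e^{-cu^2}$;
\item[(ii)] $|\partial_yp_t(x,y)|\lesssim t^{-1/2}\zeta\,p_t(x,y)$;
\item[(iii)] $\int(\partial_t^i\partial_x^jp_t(x,y))^2/p_t(x,y)\,dy\lesssim t^{-2i-j}$ for $i,j\in\{0,1\}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dual}
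Let $Aw=-\rho^{-1}(w'/\mu)'$ be the positive self-adjoint operator on $L^2(\rho)$ with Dirichlet boundary conditions, and let $l=\E[\hat l\,]$. For $f\in H^1$ and $w\in L^2$,
\[
(P_tf)'=\rho\,e^{-tA}(f'/\rho),\qquad l(\rho w)=\kappa(A)w .
\]
The kernels of $l$ and $e^{-\Delta A}$ are nonnegative and bounded by $C\tau^{-1}e^{-c(y-y')^2/\Delta}$. On $[a/2,1-a/2]$ we have $|l\rho-1|\lesssim e^{-c/\Delta}$.
\end{lem}

Put $\Gamma=1+\tau^{-1}\sup_{t\le B\Delta}|X_t-X_0|$, which has Gaussian tails given $X_0$. For a functional $F$ of the path $(X_t)_{t\le B\Delta}$, let $F_i$ be the same functional of $(X_{iB\Delta+t})_{t\le B\Delta}$, and let $\bar F=n^{-1}\sum_{i<n}F_i$.

\begin{defn}
A family $(F(y))_{y\in[0,1]}$ of such functionals is \emph{local} if
\[
|F(y)|\lesssim\tau^{-1}\Gamma^C(1+|y-X_0|/\tau)^{-3}.
\]
It is \emph{centred} if $\E[F(y)]=0$ for all $y$.
\end{defn}

The proofs of the remaining statements of this section are postponed to Section \ref{sub:tech}.

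\begin{lem}\label{lem:fluct}
Let $|F|\le C_F\Gamma^C$ for a number $C_F$, and put $\Phi_F(x)=\operatorname{Cov}(F,\I(X_0\le x))$. For every $p\ge1$,
\begin{equation}\label{eq:fluct}
\|\bar F-\E F\|_p\lesssim N^{-1/2}\big(\|F\|_2+\tau^{-1}\|\Phi_F\|_{L^2}\big)+N^{-1}C_F\log^CN .
\end{equation}
A local family satisfies $\|\bar F(y)\|_p\lesssim1$. If it is also centred, then for every interval $I$
\begin{equation}\label{eq:loc}
\|\bar F(y)\|_p\lesssim\varepsilon_N,\qquad\Big\|\int_I\bar F\Big\|_p\lesssim(|I|/N)^{1/2}.
\end{equation}
\end{lem}

Let $\G$ be generated by the observations up to time $nB\Delta$, except for the $X^{i,2k}$ with $1\le k\le M+3$. By the Markov property, the excluded observations are independent given $\G$. In the first block, their conditional densities with respect to $\mu$ are the bridge densities
\[
q_k(y)=\frac{p_\Delta(X^{0,2k-1},y)\,p_\Delta(y,X^{0,2k+1})}{p_{2\Delta}(X^{0,2k-1},X^{0,2k+1})}.
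\]
Note that $\E[q_k(y)]=1$ and $\int q_k\mu=1$. Define
\[
\Lambda_k=\bar q_k,\qquad q=\frac1M\sum_{k=1}^Mq_k,\qquad\Lambda=\bar q,\qquad z=\frac1{\Lambda\mu}.
\]
Thus $\E[\nu_k\mid\G]$ has density $\Lambda_k\mu$, and $\Lambda\mu$ plays the role of the occupation density.

\begin{lem}\label{lem:bridge}
We have $q_k(y)+\tau|q_k'(y)|\lesssim\tau^{-1}\Gamma^8(1+|y-X_0|/\tau)^{-4}$.
\end{lem}

In particular $\tau q'$ is centred and local, so (\ref{eq:loc}) gives
\begin{equation}\label{eq:Lam}
\|\tau\Lambda'(y)\|_p\lesssim\varepsilon_N,\qquad\|\Lambda(y)-\Lambda(y')\|_p\lesssim(|y-y'|/T)^{1/2}.
\end{equation}

\begin{lem}\label{lem:event}
Let $\RG\in\G$ be the event on which
\begin{enumerate}
\item[(a)] $\|\Lambda_k'\|_\infty\le N^{1/2+\delta}$ and $\|\Lambda_k-\Lambda\|_\infty\le N^{-1/4+\delta}$ for $1\le k\le M+3$;
\item[(b)] $\|\tilde\mu-\Pi(\Lambda\mu)\|_\infty\le N^{-\delta}$;
\item[(c)] $\Lambda\ge\frac12(1\wedge\frac vD)$ in the high, and $\frac12\le\Lambda\le2$ in the low-frequency regime.
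\end{enumerate}
Then $\P(\Lv\setminus\RG)\lesssim N^{-1}$. If $T\gtrsim N^\epsilon$, then $\P(\RG^c)\lesssim N^{-1}$.
\end{lem}

\begin{prop}\label{prop:z}
Let $\phi$ be a $\G$-measurable function with total variation $|\phi|_{BV}$. On $\RG$,
\[
\E\Big[\Big(\int\phi(\hat z-z)\Big)^2\Bigm|\G\Big]^{1/2}\lesssim r\|\phi\|_*,\qquad\|\phi\|_*=\|\phi\|_{L^1}+h^{1/2}\|\phi\|_{L^2}+N^{-1/2}|\phi|_{BV}.
\]
\end{prop}

\subsection{Outline of the proof of the convergence rate}\label{sub:outline}

Since $\sigma^2\ge d$, we have $\|\theta\|_{H^s}\lesssim1$. Extend $\theta$ to $\R$ with a comparable norm. Let $\theta_h$ be its mollification at scale $h$ by a kernel whose Fourier transform is smooth, compactly supported and equal to one near zero. Then $\|\theta-\theta_h\|_{L^2}+h^m\|\theta_h^{(m)}\|_{L^2}\lesssim h^s$ and $h^j\|\theta_h^{(j)}\|_\infty\lesssim1$. Write the Taylor polynomial of $\theta_h$ at $x$ as $\vartheta_x=\sum_{j<m}\beta_je_j$. Its coefficient vector $\beta=\beta(x)$ is bounded. Taylor's formula and Minkowski's inequality give, for every $t\in\R$,
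\begin{equation}\label{eq:taylor}
\Big(\int_\R|(\theta-\vartheta_x)(x+ht)|^2dx\Big)^{1/2}\lesssim r(1+|t|)^m .
\end{equation}

Put $\tn{Z}^2=\E[\I_\RG\int_U|Z(x)|^2dx]$. In each regime we will find matrices $G=G(x)$ such that
\begin{equation}\label{eq:goal}
|G^{-1}|\lesssim1\ \text{on }\RG,\qquad\tn{\hat V-G\beta}\lesssim r,\qquad\tn{\hat G-G}\lesssim r .
\end{equation}
This implies Theorem \ref{thm:up}. Indeed, on $\RG$,
\[
|\hat\sigma^2(x)-\sigma^2(x)|\lesssim|\hat V-G\beta|+|\hat G-G|+|\vartheta_x(x)-\theta(x)| .
\]
If $|\hat G-G|\le1/(2|G^{-1}|)$, this follows from $\hat G^{-1}\hat V-\beta=\hat G^{-1}(\hat V-\hat G\beta)$. Otherwise it holds because the left side is bounded. We conclude with (\ref{eq:taylor}) for $t=0$, Lemma \ref{lem:event} and $N^{-1}\le r^2$.

\subsection{Proof of Theorem \ref{thm:up} in the high-frequency regime}

The following lemma controls the effect of the random weight $1/\Lambda$.

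\begin{lem}\label{lem:sew}
If $F$ is centred and local and $I$ is an interval with $|I|\le h$, then $\|\I_\RG\int_I\bar F/\Lambda\|_2\lesssim(h/N)^{1/2}$.
\end{lem}

\begin{proof}
Cut $I$ into $2^k$ equal intervals and let $\chi_k$ be the step function that agrees with $1/\Lambda$ at their left endpoints. On $\RG$, the function $1/\Lambda$ is bounded and its increments are at most a constant times those of $\Lambda$. By (\ref{eq:loc}), the term $\int_I\chi_0\bar F$ contributes $O((h/N)^{1/2})$.

The integral $\int_I(\chi_{k+1}-\chi_k)\bar F$ is a sum of $2^k$ products of an increment of $1/\Lambda$ and an integral of $\bar F$. By (\ref{eq:loc}) and (\ref{eq:Lam}) with $p=4$, it contributes at most
\[
C2^k(2^{-k}h/T)^{1/2}(2^{-k}h/N)^{1/2}\lesssim hN^{-1/2}.
\]
For $k=\lceil\log_2N\rceil$, the remainder $\int_I(1/\Lambda-\chi_k)\bar F$ contributes $O(h\varepsilon_N(h/N)^{1/2})$. The claim follows since $h^{1/2}\log N\lesssim1$.
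\end{proof}

\begin{proof}[Proof of (\ref{eq:goal}) for $h\ge C_0\tau$]
We take the deterministic matrix $G_{ij}=\int\psi_i\,l(e_j/\mu)$.

\emph{Step 1. Invertibility.} Write $e_j/\mu=\rho e_j/\theta$. Since $\theta$ is $1/2$-H\"older and $\tau\le h$, for $|y-x|\le h$ we have
\[
\Big|\frac{e_j(y')}{\theta(y')}-\frac{e_j(y)}{\theta(x)}\Big|\lesssim\Big(\frac\tau h+h^{1/2}\Big)\Big(1+\frac{|y-y'|}\tau\Big)^m .
\]
Lemma \ref{lem:dual} and $\Delta\le h^2$ give
\[
G_{ij}=\theta(x)^{-1}\int t^{i+j}\psi(t)\,dt+O\big(C_0^{-1}+h^{1/2}+e^{-c/h^2}\big).
\]
The moment matrix of $\psi$ is positive definite, so $|G^{-1}|\lesssim1$ if $C_0$ and $N$ are large.

\emph{Step 2. Bias.} As $\rho=\theta/\mu$ and $l$ is symmetric,
\[
(\hat V-G\beta)_i=\int\psi_i(1-l\rho)+\int(l\psi_i)\frac{\theta-\vartheta_x}\mu .
\]
The first term is $O(e^{-c/h^2})=O(r)$. For the second we use $|l\psi_i|(x+ht)\lesssim h^{-1}e^{-ct^2}$, Minkowski's inequality and (\ref{eq:taylor}). Hence $\tn{\hat V-G\beta}\lesssim r$.

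\emph{Step 3. Stochastic error.} Fix $x,i,j$ and let
\[
F(y)=\frac{e_j(y)}{2\Delta}\,\I_{J_0}(y)\int_{J_0}\psi_i .
\]
Then $\bar F=\phi_ie_j$ is $\G$-measurable, $G_{ij}=\int\E F/\mu$, and
\begin{equation}\label{eq:dec}
\hat G_{ij}-G_{ij}=\int\bar F(\hat z-z)+\int\frac1\Lambda\cdot\frac{\bar F-\Lambda\,\E F}\mu .
\end{equation}
We have $|F(y)|\lesssim\Gamma^m/(h\tau)$, and $F(y)=0$ unless $|y-X_0|\le\Gamma\tau$ and $|y-x|\le2\Gamma h$. Therefore, with $I_k=[x+kh,x+(k+1)h)\cap[0,1]$, the families $h(1+k^2)\I_{I_k}F$ are local, uniformly in $k\in\mathbb Z$. Lemma \ref{lem:fluct} gives $\|\bar F(y)\|_2\lesssim h^{-1}(1+k^2)^{-1}$ on $I_k$. Furthermore,
\[
|F|_{BV}\lesssim\tau^{-1}\int|\psi_i(y)|\,\tau^{-1}\Gamma^m\I_{J_0}(y)\,dy,
\]
and $\tau^{-1}\Gamma^m\I_{J_0}$ is local. Hence $\||\bar F|_{BV}\|_2\lesssim\tau^{-1}\lesssim N^{1/2}$. Altogether $\E\|\bar F\|_*^2\lesssim1$, and by Proposition \ref{prop:z} the first term of (\ref{eq:dec}) has root mean square $O(r)$ on $\RG$.

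The families $h(1+k^2)\I_{I_k}(F-q\,\E F)/\mu$ are centred and local. By Lemma \ref{lem:sew}, the root mean square of the second term on $\RG$ is at most $C\sum_kh^{-1}(1+k^2)^{-1}(h/N)^{1/2}\lesssim r$.
\end{proof}

\subsection{Technical results}\label{sub:tech}

\begin{proof}[Proof of Lemma \ref{lem:fluct}]
\emph{Step 1.} We bound an exponential moment by the norm of a perturbed transition operator, a standard method for reversible chains \cite{Le}. Suppose first that $\E F=0$ and that, for a small constant $c_0$,
\[
\sup|F|+n^{1/2}\big(\|F\|_2+\tau^{-1}\|\Phi_F\|_{L^2}\big)\le c_0 .
\]
Let $V(x)=\E[e^F\mid X_0=x]$. Using $e^F\le1+F+F^2$ and integrating by parts, we obtain for $f\in H^1$
\[
\int(V-1)f^2\mu\le-2\int\Phi_Fff'+\|F\|_2^2\|f\|_\infty^2\lesssim c_0\big(\Delta\mathcal E(f)+n^{-1}\|f\|_\infty^2\big).
\]
Now $\|f\|_\infty^2\lesssim\int f^2\mu+\mathcal E(f)$ and $n^{-1}\lesssim\Delta$. For $c_0$ small it follows that
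\[
\int Vf^2\mu\le(1+n^{-1})\Big(\int f^2\mu+B\Delta\,\mathcal E(f)\Big).
\]
Take $f$ in the range of $P_{B\Delta/2}$ and use $(1+t)e^{-t}\le1$. This shows that $\mathcal V=V^{1/2}P_{B\Delta}V^{1/2}$ has norm at most $1+n^{-1}$ on $L^2(\mu)$. By the Markov property, $\prod_{i<n}e^{F_i}/V(X^{i,0})$ has mean one. The Cauchy--Schwarz inequality then gives
\[
\big(\E e^{n\bar F/2}\big)^2\le\E\prod_{i<n}V(X^{i,0})=\langle V^{1/2},\mathcal V^{n-1}V^{1/2}\rangle_\mu\lesssim1 .
\]
The same holds for $-F$, so $\|n\bar F\|_p\lesssim1$. For general $F$ we apply this to a multiple of the centred version of $F\I(\Gamma\le\log N)$. The discarded part has all moments $O(C_FN^{-2})$ by Lemma \ref{lem:heat}(i). This proves (\ref{eq:fluct}).

\emph{Step 2.} A local family satisfies $\E|F(y)|\lesssim1$, $\|F(y)\|_2\lesssim\tau^{-1/2}$ and $C_{F(y)}\lesssim\tau^{-1}$. In particular $|\Phi_{F(y)}|\lesssim1$. Since $N^{-1/2}\tau^{-1}=T^{-1/2}$, we get $\|\bar F(y)\|_p\lesssim1$.

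If the family is centred, then $\Phi_{F(y)}(x)=\E[F(y)\I(X_0\le x)]=-\E[F(y)\I(X_0>x)]$. Choosing the half-line that does not contain $y$, we find
\begin{equation}\label{eq:Phi}
|\Phi_{F(y)}(x)|\lesssim(1+|x-y|/\tau)^{-2}.
\end{equation}
This yields the first bound in (\ref{eq:loc}), and by Minkowski's inequality the second one for $|I|\le\tau$. For $|I|>\tau$ put $F_I=\int_IF$. Young's convolution inequality gives $\|F_I\|_2\lesssim|I|^{1/2}$ and $\|\Phi_{F_I}\|_{L^2}\lesssim\tau|I|^{1/2}$, while $C_{F_I}\lesssim1$. We apply (\ref{eq:fluct}) once more, noting that $N|I|\gtrsim N^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bridge}]
Put $u=|y-X_0|/\tau$. If $u>C'\Gamma$ with $C'$ large, Lemma \ref{lem:heat}(i) and (ii) give $q_k(y)+\tau|q_k'(y)|\lesssim\tau^{-1}e^{-cu^2}$. If $u\le C'\Gamma$, then $|(\log q_k)'|\lesssim\Gamma^2/\tau$ within distance $\tau$ of $y$. Hence $q_k\ge q_k(y)/2$ on an interval of length $c\tau/\Gamma^2$. Since $\int q_k\mu=1$, we obtain $q_k(y)\lesssim\Gamma^2/\tau$ and $\tau|q_k'(y)|\lesssim\Gamma^4/\tau$. In this case also $1\lesssim\Gamma^4(1+u)^{-4}$.
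\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
Each moment bound below is combined with Markov's inequality for a large $p$ and a union bound over $O(N)$ points or cells.

(a) The envelope $F^*$ in Lemma \ref{lem:bridge} is local and changes by a bounded factor when $y$ moves by $\tau$. Hence $\sup\bar F^*\le N^{\delta/2}$ with probability $1-O(N^{-1})$, which gives the bound on $\Lambda_k'$. Given this bound, it suffices to check the other conditions on $\Lambda_k$ and $\Lambda$ on a grid of mesh $1/N$. The second part of (a) then follows from (\ref{eq:loc}) for $q_k-q$.

(b) For a cell $I$ take $F=K_0(\I_I(X_0)-\int_Iq\mu)$. Then $\E F=0$, $|F|\le K_0$ and $\|F\|_2^2\lesssim K_0$. The argument for (\ref{eq:Phi}) gives $|\Phi_F(x)|\lesssim(1+\operatorname{dist}(x,I)/\tau)^{-2}$. So (\ref{eq:fluct}) yields $\|\bar F\|_p\lesssim N^{-3\delta/2}$.

(c) By (\ref{eq:Lam}), Kolmogorov's continuity criterion and $\int\Lambda\mu=1$, all moments of $T^{1/2}\sup|\Lambda-1|$ are bounded. This settles the case $T\gtrsim N^\epsilon$. It includes the low-frequency regime, where $T\gtrsim Nh^2\ge N^{1/3}$. In the high-frequency regime let $F(y)=(B\Delta)^{-1}\int_0^{B\Delta}p_\Delta(X_t,y)\,dt$. The family $F-q$ is centred and local, so $\|\bar F(y)-\Lambda(y)\|_p\lesssim\varepsilon_N$. Since $0\le T-nB\Delta\le B\Delta$, on $\Lv$ we have
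\[
\bar F(y)\ge v\int_0^1p_\Delta(x,y)\,dx-\frac{C\Delta}{T\tau}\ge\frac vD-C\varepsilon_N^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:z}]
We work on $\RG$, and all expectations are conditional on $\G$. Put $f=\Lambda\mu/\tilde\mu$ and $f_k=\Lambda_k\mu/\tilde\mu$. The measures $Y_1,\dots,Y_{M+3}$ are independent, and $\E Y_k$ has density $f_k$. Conditions (a)--(c) imply $\tilde\mu\gtrsim1$ and $|\Pi f-1|\lesssim N^{-\delta}$. The oscillation of $\Lambda_k$ over a cell tends to zero, so $\Lambda_k/\tilde\mu\lesssim1$. For $j\ge j_0$ we have $2^{-j}N^{1/2+\delta}\lesssim\eta2^{-\alpha j}$, because $\alpha\le1/4$. Therefore
\begin{equation}\label{eq:haar}
\|Q_jf\|_\infty\lesssim2^{-\alpha j},\qquad\|f_k-f\|_\infty\lesssim\eta,\qquad\|Q_j(f_k-f)\|_\infty\lesssim\eta2^{-\alpha j}.
\end{equation}

\emph{Step 1. Bias.} The function $e=f-\Pi f=\sum_{j\ge j_0}Q_jf$ is $O(K_0^{-\alpha})$ and satisfies $\Pi e=0$. Hence
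\[
\tilde\mu\,\Pi z=\Pi\frac1f=\frac1{\Pi f}+\frac{\Pi(e^2)}{(\Pi f)^3}-\frac{\Pi(e^3)}{(\Pi f)^4}+O(K_0^{-4\alpha}).
\]
A product of Haar details has mean zero on each cell if its finest level occurs an odd number of times. Thus
\[
\Pi(e^2)=\sum_{j\ge j_0}\Pi\big[(Q_jf)^2\big],\qquad\Pi(e^3)=3\sum_{j_0\le i<j}\Pi\big[Q_if\,(Q_jf)^2\big].
\]
The terms with $j\ge j_1$ add up to $O(K_1^{-2\alpha})$. The term $(i,j)$ of the second sum is $O(2^{-\alpha(2i+j)}2^{-\alpha(j-i)})$. So the pairs with $i\notin\mathcal I_j$ add up to $O((N^2K_1)^{-\alpha})=O(K_1^{-2\alpha})$.

Next, $\E R_\ell$ is a symmetric polynomial in $\Pi f_1,\dots,\Pi f_M$, whose arithmetic mean is $\Pi f$. The linear term of its Taylor expansion at $(\Pi f,\dots,\Pi f)$ therefore vanishes, and
\[
\E R_\ell=\sum_{k=0}^M\binom{\ell+k-1}k(1-\Pi f)^k+O(\eta^2)=(\Pi f)^{-\ell}+O(\eta^2+N^{-\delta M}).
\]
By independence, $\E\hat z$ is obtained from Definition \ref{def:z} by substituting $\E R_\ell$ for $R_\ell$, and $f_k$ for $Y_k$ when $k>M$. By (\ref{eq:haar}), replacing these $f_k$ by $f$ costs $O(\eta K_0^{-2\alpha})$. With (\ref{eq:par}) we conclude that $\|\E\hat z-\Pi z\|_\infty\lesssim r$. Moreover,
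\[
\Big|\int\phi(\Pi z-z)\Big|=\Big|\int(\Pi\phi-\phi)z\Big|\lesssim K_0^{-1}|\phi|_{BV}\lesssim rN^{-1/2}|\phi|_{BV}.
\]

\emph{Step 2. Reduction to white noise.} The variable $\int\phi\hat z$ is affine in each of the independent finite-dimensional vectors $\Pi_{j_1}Y_k$. Let $\Sigma_k$ be their covariances. Expanding around the means, we see that the variance has the form
\[
\sum_{\mathcal S\ne\emptyset}\Big\langle t_{\mathcal S},\Big(\bigotimes_{k\in\mathcal S}\Sigma_k\Big)t_{\mathcal S}\Big\rangle,
\]
with tensors $t_{\mathcal S}$ that depend on the laws only through the means. It is therefore monotone in each $\Sigma_k$. Since the atoms of $Y_k$ are independent, every test function $w$ satisfies
\[
\Var\int w\,dY_k\le n^{-1}\int w^2f_k/\tilde\mu\le CN^{-1}\|w\|_{L^2}^2 .
\]
To bound the variance we may thus replace each $Y_k$ by $f_k$ plus an independent Gaussian white noise of intensity $C/N$. After this change, different cells and different Haar coefficients are independent.

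\emph{Step 3. Variance.} Fix a cell. The variables $\Pi Y_k$ have bounded means and variances $O(K_0/N)$. Hence $\E R_\ell^2\lesssim1$ and $\Var R_\ell\lesssim K_0/N$. The function $S_j$ is constant on dyadic intervals of length $2^{-j}$, and by the definition of $\mathcal I_j$
\begin{equation}\label{eq:Sj}
\E S_j(y)^2\lesssim1+\sum_{i\in\mathcal I_j}\frac{2^i}N\lesssim\Big(\frac{K_1}{2^j}\Big)^{1/2}\wedge\Big(1+\frac{2^j}N\Big),\qquad j<j_1 .
\end{equation}
On the cell, the sum over $j$ in Definition \ref{def:z} equals $Z=K_0\sum_{j,k}S_{jk}\xi_{jk}\xi_{jk}'$. Here $k$ runs through the $2^j/K_0$ Haar functions of level $j$ in the cell, $S_{jk}$ is the value of $S_j$ on the support, and $\xi_{jk},\xi_{jk}'$ are the coefficients of $Y_{M+1},Y_{M+2}$. The products $\xi_{jk}\xi_{jk}'$ are independent of each other and of $S=(S_j)$. By (\ref{eq:haar}) their variances are $O(N^{-2}+N^{-1}2^{-j(1+2\alpha)})$. We use the first bound of (\ref{eq:Sj}) for the first of these two terms and the second bound for the second:
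\[
\E\Var(Z\mid S)\lesssim K_0\sum_{j<j_1}\Big(\frac{(K_12^j)^{1/2}}{N^2}+\frac{2^{-2\alpha j}}N+\frac{2^j}{N^2}\Big)\lesssim\frac{K_0K_1}{N^2}.
\]
With $w_j=Q_jf_{M+1}\cdot Q_jf_{M+2}$, the conditional mean is
\[
\E[Z\mid S]=R_3\sum_j\Pi w_j-3R_4\,\Pi[wY_{M+3}],\qquad w=\sum_j\sum_{i\in\mathcal I_j}Q_iw_j .
\]
The inner sum telescopes, so $\|w\|_\infty\le2\sum_j\|w_j\|_\infty\lesssim1$. Hence this conditional mean has variance $O(K_0/N)$. Altogether, the value of $\hat z$ on a cell has variance $O(K_0K_1/N^2)$. Summing over the independent cells $I$,
\[
\Var\int\phi\hat z\lesssim\frac{K_0K_1}{N^2}\sum_I\Big(\int_I\phi\Big)^2\le\frac{K_1}{N^2}\|\phi\|_{L^2}^2\le r^2h\|\phi\|_{L^2}^2 .\qedhere
\]
\end{proof}

\section{Low-frequency analysis}\label{sec:LF}

In this section $h<C_0\tau$. Consequently $T\gtrsim N^{1/3}$ and $\varepsilon_N\lesssim(Nh)^{-1/2}\le r$.

\subsection{Error of the approximate eigenpair}

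We do not need $\tilde u'$ to be consistent. It is enough that one step of the semigroup turns it into an accurate estimate.

\begin{prop}\label{prop:pilot}
We have $\E\big[\I_\RG\|(P_\Delta\tilde u)'-\theta z\tilde W\|_{L^2}^2\big]\lesssim\varepsilon_N^2$.
\end{prop}

\begin{proof}
\emph{Step 1. Empirical errors.} Let $\Psi(y)=\int_0^y\Lambda\mu$ and $g(y,y')=\Psi(y\wedge y')-\Psi(y)\Psi(y')$. Put
\[
\Xi=\Big\|\int|\hat l(\cdot,y)-l(\cdot,y)\Lambda(y)|\,dy\Big\|_{L^2}+\|\hat\Psi-\Psi\|_{L^2}+\tau\|\Lambda'\|_{L^2}+\frac1N .
\]
By Lemmas \ref{lem:dual} and \ref{lem:bridge}, the following families in $y$ are centred and local, uniformly in $y'$:
\[
\tau\Big(1+\frac{|y-y'|}\tau\Big)^2\Big(\frac{\I_{J_0}(y')\I_{J_0}(y)}{2\Delta}-l(y',y)q(y)\Big),\qquad\frac1\tau\Big(\I(X_0\le y)-\int_0^yq\mu\Big).
\]
Hence (\ref{eq:loc}) and (\ref{eq:Lam}) give $\|\Xi\|_2\lesssim\varepsilon_N$. The rest of the proof is pathwise on $\RG$, and $O(\cdot)$ refers to the $L^2$ norm.

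For $(\lambda,u)\in\mathcal U$ put $u_0=u-\int u\Lambda\mu$, $w=\Lambda u'/\rho$ and $W=\lambda gu'=-\lambda\int_0^\cdot u_0\Lambda\mu$. The function $W$ vanishes at $0$ and $1$ and lies in the domain of $A$. Define the residuals
\begin{equation}\label{eq:res}
\xi_1=\kappa(A)w-\kappa(\lambda)W,\qquad\xi_2=AW-\lambda w=\lambda u_0\Lambda'/\rho=O(\Xi/\tau).
\end{equation}
Since $\kappa(A)w=l(\Lambda u')$, we have $|\mathcal C(\lambda,u)-\|\xi_1\|_{L^2}|\lesssim\Xi$, uniformly on $\mathcal U$.

\emph{Step 2. The minimal contrast is small.} Consider the reflected diffusion with speed density $\Lambda\mu$ and scale density $\rho/\Lambda$. Let $-\lambda$ be the largest nonzero eigenvalue of its generator. The corresponding eigenfunction is strictly monotone (see \cite[Appendix B]{Ch}). Let $u$ be its affine image with $u(0)=0$ and $u(1)=1$. The integrated eigenvalue equation reads $w=W$, that is, $u'=\lambda(\rho/\Lambda)gu'$.

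The variational formula gives $\lambda\sim1$. Moreover $g(y,y')\sim(y\wedge y')(1-y\vee y')$. From $\int u'=1$ we obtain in turn $u'\lesssim1$, $\int y(1-y)u'(y)\,dy\gtrsim1$ and $u'(y)\gtrsim y(1-y)$. Thus $(\lambda,u)\in\mathcal U$ if $C_1=C_1(d,D)$ is large.

The function $\kappa$ is $\Delta$-Lipschitz on $[0,\infty)$. So for this pair, the spectral theorem gives
\[
\|\xi_1\|_{L^2}=\|(\kappa(A)-\kappa(\lambda))W\|_{L^2}\lesssim\Delta\|(A-\lambda)W\|_{L^2}=\Delta\|\xi_2\|_{L^2}\lesssim\Xi .
\]
It follows that $\xi_1=O(\Xi)$ also for the pair $(\tilde\lambda,\tilde u)$.

\emph{Step 3. A posteriori bound.} Now let $(\lambda,u)=(\tilde\lambda,\tilde u)$. By (\ref{eq:res}),
\[
(e^{-\Delta\lambda}-e^{-\Delta A})W=\Delta\big(\kappa(A)AW-\lambda\kappa(\lambda)W\big)=\Delta\big(\kappa(A)\xi_2+\lambda\xi_1\big)=O(\Xi).
\]
Let $\varphi(t)=t/(e^t-1)$, so that $e^{-\Delta\lambda}=\varphi(\Delta\lambda)\kappa(\lambda)$. This function is bounded and Lipschitz on $[0,\infty)$. Hence $|\varphi(t)-\varphi(t')|\lesssim|e^{-t}-e^{-t'}|$ for $t\ge0$ and $0\le t'\le C_1\Delta_0$. Using the spectral theorem again,
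\[
e^{-\Delta A}w-e^{-\Delta\lambda}W=\varphi(\Delta A)\xi_1+\kappa(\lambda)\big(\varphi(\Delta A)-\varphi(\Delta\lambda)\big)W=O(\Xi).
\]
Since $w$ is bounded, the Gaussian bound in Lemma \ref{lem:dual} shows that $e^{-\Delta A}(w/\Lambda)-\Lambda^{-1}e^{-\Delta A}w=O(\tau\|\Lambda'\|_{L^2})$. Finally $\rho/\Lambda=\theta z$ and $e^{-\Delta\lambda}W-\tilde W=O(\Xi)$. Therefore
\[
(P_\Delta\tilde u)'=\rho\,e^{-\Delta A}(w/\Lambda)=\theta z\tilde W+O(\Xi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:up} in the low-frequency regime}

For a cell $I$, apply (\ref{eq:fluct}) to $F=K_0\I_I(X_0)$. We get $\|\bar F-\E F\|_p\lesssim N^{-3\delta/2}+T^{-1/2}$, while $\E F\ge d$. By stationarity, with probability $1-O(N^{-1})$ every cell contains at least $n_0$ of the points $X^{i,0}$, $n\le i<2n$. We may therefore define $\hat u$ through the first $n_0$ visits with $i\ge n$ along the infinite, recurrent path. This changes the squared risk by $O(N^{-1})$.

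\begin{proof}[Proof of (\ref{eq:goal}) for $h<C_0\tau$]
We take $G_{ij}=\int\psi_ie_j\tilde Wz$.

\emph{Step 1. The matrix.} On $\RG$ we have $z\sim1$, and condition (b) gives $\|\hat\Psi-\Psi\|_\infty\lesssim N^{-\delta}$. Since $\hat g\ge0$, it follows that $\tilde W\sim1$ on $[a/2,1-a/2]$. So $G$ dominates a multiple of the moment matrix of $\psi$, and $|G^{-1}|\lesssim1$. The function $\tilde W$ is $\G$-measurable, with uniformly bounded values and variation. As $h\ge N^{-1/2}$, this gives $\|\psi_ie_j\tilde W\|_*\lesssim1$. Proposition \ref{prop:z} yields $\tn{\hat G-G}\lesssim r$.

\emph{Step 2. The right side.} Integrating by parts,
\[
(\hat V-G\beta)_i=\int\psi_i\big((P_\Delta\tilde u)'-\theta z\tilde W\big)+\int\psi_i\tilde Wz(\theta-\vartheta_x)-\int\psi_i'(\hat u-P_\Delta\tilde u).
\]
The first two terms have $\tn{\cdot}$-norm $O(r)$, by Proposition \ref{prop:pilot} with Young's inequality and by (\ref{eq:taylor}), respectively.

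By Lemma \ref{lem:dual}, $P_\Delta\tilde u$ has a bounded derivative. On each cell, $\hat u-P_\Delta\tilde u$ is therefore $O(1/K_0)$ plus the average of $n_0$ of the variables $\tilde u(X^{k,1})-P_\Delta\tilde u(X^{k,0})$, $k\ge n$. Both $\tilde u$ and $\RG$ are determined by the path up to time $nB\Delta$. So these variables are martingale differences, with conditional variances $O(\Delta)$. They are selected in a predictable way, each for at most one cell. Consequently,
\[
\E\Big[\I_\RG\Big(\int\psi_i'(\hat u-P_\Delta\tilde u)\Big)^2\Big]\lesssim\frac1{(hK_0)^2}+\frac\Delta{n_0}\sum_I\Big(\int_I\psi_i'\Big)^2\lesssim\frac N{K_0^2}+\frac\Delta{Nh^3}\lesssim r^2 .\qedhere
\]
\end{proof}

\section{Lower bound}\label{sec:LB}

\subsection{Preliminaries}

Let $\mathrm{TV}$ denote the total variation distance, with values in $[0,1]$.

\begin{lem}\label{lem:tv}
Let $\mathsf P_0,\mathsf P_1$ be the laws of the sample for $\mu=1$ and continuous scale densities $\rho_0,\rho_1$ with values in $[1,4]$. With $\phi=\int_0^\cdot(\rho_1-\rho_0)$,
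\[
\mathrm{TV}(\mathsf P_0,\mathsf P_1)\lesssim N^{1/2}\big(\|\phi'\|_{L^2}\wedge\tau^{-1}\|\phi\|_{L^2}\big).
\]
\end{lem}

\begin{proof}
For $u\in[0,1]$ let $p_t^u$ correspond to $\rho_u=\rho_0+u\phi'$. Write $\nabla p_t^u(w,x)=\partial_wp_t^u(w,x)/\rho_u(w)$, and use a dot for time derivatives. For kernels $f,g$ put $[\phi;f,g](x,y)=\int\phi(w)f(w,x)g(w,y)\,dw$. Duhamel's formula reads
\[
p_\Delta^{u'}-p_\Delta^u=(u'-u)\int_0^\Delta[\phi';\nabla p_t^{u'},\nabla p_{\Delta-t}^u]\,dt .
\]
By Lemma \ref{lem:heat} the integral is bounded, so the transition density is continuous in $u$ at each fixed time. So is $\nabla p_t^u$, because its derivative in $w$ is the bounded function $\dot p_t^u$. By dominated convergence, and dropping the superscript,
\[
\partial_up_\Delta=\int_0^\Delta[\phi';\nabla p_t,\nabla p_{\Delta-t}]\,dt .
\]
The score of the sample is a sum of $N$ martingale differences. Hence $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le N^{1/2}\sup_u\|\partial_up_\Delta\|$, where $\|f\|^2=\iint f^2/p_\Delta$.

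Put $|f|_t^2=\sup_w\int f(w,x)^2/p_t(w,x)\,dx$. The Cauchy--Schwarz inequality and the Chapman--Kolmogorov equation give
\[
\|[\phi;f,g]\|\le\|\phi\|_{L^2}\,|f|_t\,|g|_{\Delta-t}.
\]
By Lemma \ref{lem:heat}(iii), the norms $|\cdot|_t$ of $p_t$, $\nabla p_t$, $\dot p_t$, $\nabla\dot p_t$ are at most of order $1$, $t^{-1/2}$, $t^{-1}$, $t^{-3/2}$. Thus $\|\partial_up_\Delta\|\lesssim\|\phi'\|_{L^2}\int_0^\Delta(t(\Delta-t))^{-1/2}dt\lesssim\|\phi'\|_{L^2}$.

For the second bound it suffices, by symmetry, to integrate over $t\le\Delta/2$. We integrate by parts in $w$, using that $\nabla p_t$ vanishes at $w=0,1$, and then in $t$:
\begin{align*}
-\int_0^{\Delta/2}[\phi';\nabla p_t,\nabla p_{\Delta-t}]\,dt
&=\int_0^{\Delta/2}\big([\phi;\dot p_t,\nabla p_{\Delta-t}]+[\phi;\nabla p_t,\dot p_{\Delta-t}]\big)dt\\
&=[\phi;p_t,\nabla p_{\Delta-t}]\Big|_{t=0+}^{t=\Delta/2}+\int_0^{\Delta/2}\big([\phi;p_t,\nabla\dot p_{\Delta-t}]+[\phi;\nabla p_t,\dot p_{\Delta-t}]\big)dt .
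\end{align*}
Each term in the last line has norm $O(\tau^{-1}\|\phi\|_{L^2})$; at $t=0+$ we use Fatou's lemma.
\end{proof}

We need a version of Assouad's lemma (see \cite{Ts}) with error probability close to one.

\begin{lem}\label{lem:ass}
Let $(\mathsf P_\omega)_{\omega\in\{0,1\}^J}$ satisfy $\mathrm{TV}(\mathsf P_\omega,\mathsf P_{\omega'})\le\epsilon$ whenever $\omega,\omega'$ differ in one coordinate. If $\omega$ is uniformly distributed, then its Hamming distance $H$ from any estimator $\hat\omega$ satisfies $\P(H\le J/8)\le3(\epsilon+4/J)$.
\end{lem}

\begin{proof}
Let $f(k)=(1-4k/J)_+$, and let $H_j$ be the Hamming distance without coordinate $j$. Put $Z_j=1$ if $\hat\omega_j=\omega_j$ and $Z_j=-1$ otherwise. For fixed data, flipping $\omega_j$ changes the sign of $Z_jf(H_j)$. Hence $\E[Z_jf(H_j)]\le\epsilon$. On the other hand,
\[
\sum_jZ_jf(H_j)=(J-H)f(H)-Hf(H-1)\ge(J-2H)f(H)-4\ge\tfrac38J\,\I(H\le J/8)-4 .\qedhere
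\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

Choose $J\sim1/h$ intervals $I_j\subset U$ of length $h$, at distance at least $h$ from each other. Let $\varphi\ne0$ be smooth, compactly supported in $(0,1)$, with integral zero. Let $\varphi_j$ be $\varphi$ composed with the increasing affine map of $I_j$ onto $[0,1]$. Put $\varphi_\omega=\sum_j\omega_j\varphi_j$, and let $\gamma>0$ be a small constant.

In Steps 1 and 2 we define volatilities $\sigma_\omega$ with $\|\sigma_\omega^2-1\|_{H^s}\lesssim\gamma$ and
\[
\|\sigma_\omega^2-\sigma_{\omega'}^2\|_{L^2(U)}^2\gtrsim\gamma^2r^2h\sum_j|\omega_j-\omega_j'| .
\]
To each we attach a mixture $\mathsf P_\omega$ of sample laws from $\Theta$ with this volatility, such that neighbouring mixtures are at distance $O(\gamma)+o(1)$. The first claim then follows from Lemma \ref{lem:ass}, applied to the index $\hat\omega$ of the $\sigma_\omega^2$ closest to $\check\sigma^2$.

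\emph{Step 1. The rate is one of the first two terms of (\ref{eq:rate}).} Take $\mu=1$ and $\theta_\omega=\rho_\omega=2+\gamma r\varphi_\omega$. The drift is $(\sigma_\omega^2)'/2=O(\gamma)$. By Lemma \ref{lem:tv}, neighbours are at distance at most
\[
C\gamma r\big((Nh)^{1/2}\wedge(Nh^3/\Delta)^{1/2}\big)\le C\gamma .
\]

\emph{Step 2. The third term is strictly the largest.} Then $\alpha<s/(4s+2)$. The integer $K=\lceil r^{-1/(2\alpha)}\rceil$ satisfies $K\sim N^2r^2h$ and $N/K\to0$. Cut $[0,1]$ into $K$ equal bins $I$, with left endpoints $y_I$. For signs $\xi_I=\pm1$ define
\[
t_\omega=(\gamma r)^{1/2}\varphi_\omega,\qquad\theta_\omega=2(1-t_\omega^2)^{1/2},\qquad\mu(y)=1+\xi_It_\omega(y_I)\sin(2\pi Ky)\quad(y\in I).
\]
The density $\mu$ is continuous, with $\alpha$-H\"older constant $O((\gamma r)^{1/2}K^\alpha)=O(\gamma^{1/2})$. So these parameters lie in $\Theta$. Let $\mathsf P_\omega$ be the mixture over independent uniform signs.

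\emph{Step 2.1. Homogenization.} Fix $\omega$ and $\xi$. We have $\int_I\mu=1/K$ and $\int_I1/\mu=K^{-1}(1-t_\omega(y_I)^2)^{-1/2}$. Since $|\theta_\omega'|\lesssim r/h\le1$, this gives $\int_I\rho=2/K+O(K^{-2})$. The function $\Psi=\int_0^\cdot\mu$ maps each bin onto itself. The diffusion $\Psi(X)$ has speed density $1$ and scale density $(\rho/\mu)\circ\Psi^{-1}$, whose primitive is $2y+O(1/K)$.

Let $\pi$ be the density on $[0,1]^{N+1}$ of the sample of a reflected Brownian motion, which has $\mu=1$ and $\rho=2$. By Lemma \ref{lem:tv}, the law of $(\Psi(X_{k\Delta}))_{k\le N}$ is within $CN^{1/2}/(K\tau)\lesssim N/K$ of $\pi$.

Let $\pi_K$ and $\varpi$ be the averages of $\pi$ and $\sqrt\pi$ over products of bins. The Poincar\'e inequality on a cube does not depend on the dimension. With Lemma \ref{lem:heat}(iii), it gives
\[
\|\sqrt\pi-\varpi\|_{L^2}^2\le K^{-2}\sum_{k=0}^N\int(\partial_k\sqrt\pi)^2\lesssim\frac N{K^2\Delta}.
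\]
Hence $\|\pi-\pi_K\|_{L^1}\le2\|\pi-\varpi^2\|_{L^1}\le4\|\sqrt\pi-\varpi\|_{L^2}\lesssim N/K$. Undoing $\Psi$, we find that the law of the sample is within $O(N/K)$ of the law with density
\begin{equation}\label{eq:approx}
\pi_K(x_0,\dots,x_N)\prod_{k=0}^N\mu(x_k),
\end{equation}
uniformly in $\omega$ and $\xi$.

\emph{Step 2.2. Distance between the mixtures.} Under (\ref{eq:approx}), the sequence of visited bins has the same law as for reflected Brownian motion. Given this sequence, the observations are independent, with densities $K\mu\I_I$. After mixing over $\xi$, this conditional law is still a product over the bins. Let $N_I$ be the number of observations in $I$, and $t=t_\omega(y_I)$. The likelihood ratio of the factor for $I$ with respect to the uniform law has second moment
\[
\tfrac12(1+t^2/2)^{N_I}+\tfrac12(1-t^2/2)^{N_I}=\sum_k\binom{N_I}{2k}\Big(\frac{t^2}2\Big)^{2k}\le\exp\big(N_I(N_I-1)t^4/8\big).
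\]
Its Kullback--Leibler divergence is therefore at most $N_I(N_I-1)t^4/8$. Since $\sup p_t\lesssim1+t^{-1/2}$ and $T\ge T_0$,
\[
\E[N_I(N_I-1)]\lesssim K^{-2}\sum_{k\ne k'}\big(1+(|k-k'|\Delta)^{-1/2}\big)\lesssim N^2/K^2 .
\]
Neighbouring hypotheses differ in $O(Kh)$ bins, and one of the two is uniform in these bins. So the divergence between the corresponding mixtures of (\ref{eq:approx}) is $O(\gamma^2r^2hN^2/K)=O(\gamma^2)$. By Pinsker's inequality, $\mathrm{TV}(\mathsf P_\omega,\mathsf P_{\omega'})\lesssim\gamma+N/K$.

\emph{Step 3. The probability of $\Lv$.} In natural scale, normalized to $[0,1]$, the process $X$ is a reflected Brownian motion run with a clock whose speed lies between constants $c_1,c_2>0$. The local time of a free Brownian motion is continuous, and positive in the interior of its range \cite{RY}. So there are $v_1,p_1>0$ such that, with probability at least $p_1$, the local time at time $c_1T_0$ exceeds $v_1$ at all points within distance one of the start. After folding, the occupation density of the reflected motion then exceeds $v_1$ on all of $[0,1]$.

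Among $k=\lfloor T/T_0\rfloor$ consecutive periods of length $c_1T_0$, the expected number with this property is at least $p_1k$. Hence there are at least $p_1k/2$ of them with probability at least $p_1/2$. On this event $\int_0^T\I_I(X_t)\,dt\gtrsim T|I|$ for all intervals $I$. Thus $\P(\Lv)\ge p_1/2$ for small $v$. The last assertion of the theorem follows from the first with $\epsilon=p_1/4$.\qed

\appendix

\section{Properties of the transition density}\label{sec:app}

We use two classical results.
\begin{itemize}
\item Aronson \cite{Ar}: if $a$ is measurable and bounded above and below by positive constants, the heat kernel of $f\mapsto(af')'$ on $\R$ has two-sided Gaussian bounds that depend only on these constants.
\item Karlin and McGregor \cite{KM}, Karlin \cite[Chapter 5]{Ka}: the transition density of a scalar diffusion is totally positive. The transition operator therefore does not increase the number of sign changes of a function. If it preserves this number, it also preserves the order of the signs.
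\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:heat}]
(i) Extend $\mu$ and $\rho$ to even $2$-periodic functions. Let $p_t^\circ$ and $P_t^\circ$ refer to the resulting diffusion on $\R$, from which $X$ is obtained by folding:
\begin{equation}\label{eq:fold}
p_t(x,y)=\sum_{k\in\mathbb Z}\big(p_t^\circ(x,2k+y)+p_t^\circ(x,2k-y)\big).
\end{equation}
In the bi-Lipschitz coordinate $\int_0^\cdot\mu$ the generator has divergence form, so Aronson's bounds hold for $p_t^\circ$. No image of $y$ is closer to $x$ than $y$ itself, so they carry over to $p_t$. In the coordinate $\int_0^\cdot\rho$ the unfolded process is a martingale whose quadratic variation has a bounded derivative. This gives the maximal inequality.

(ii) For $\lambda>0$ let $\phi$ be the positive decreasing solution of $L\phi=\lambda\phi$ on $\R$. Then
\[
-\frac{\phi'(y)}{\rho(y)\phi(y)}=\min\Big\{\int_y^\infty\Big(\frac{(f')^2}\rho+\lambda f^2\mu\Big):f(y)=1\Big\}\sim\sqrt\lambda .
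\]
In particular $\phi$ grows at most exponentially, and so $P_t^\circ\phi=e^{\lambda t}\phi$. For an interval $I$ and $u>0$, the function $(\I_I-u)\phi$ is nonpositive or has the sign pattern $(-,+,-)$. By total positivity, $P_t^\circ(\I_I\phi)-ue^{\lambda t}\phi$ cannot show the pattern $(+,-,+)$. Hence $P_t^\circ(\I_I\phi)/\phi$ is quasi-concave. Shrinking $I$ to $x$, we see that $f=p_t^\circ(x,\cdot)/\phi$ is quasi-concave.

Choose $\sqrt{\lambda t}=C'\zeta$. If $C'$ is large, Aronson's bounds give $f(y+\sqrt t)>f(y)$. Quasi-concavity then forces $f'(y)\ge0$, that is,
\[
\partial_y\log p_t^\circ(x,y)\ge\phi'(y)/\phi(y)\ge-Ct^{-1/2}\zeta .
\]
The increasing solution gives the opposite inequality. This proves (ii) for $p_t^\circ$.

Now differentiate (\ref{eq:fold}). The images $y'$ with $1+(x-y')^2/t\le C''\zeta$ contribute $O(t^{-1/2}\zeta p_t(x,y))$. The others contribute $O(t^{-1}e^{-cC''\zeta})$. For $C''$ large this is $O(t^{-1/2}p_t(x,y))$, by the lower bound in (i).

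(iii) The cases with $i=0$ follow from (i), (ii) and symmetry. The eigenfunction expansion gives $|\partial_t^kp_t(x,y)|\lesssim t^{-k}\sup p_{t/2}\lesssim t^{-k-1/2}$ for $k\le3$. The Landau--Kolmogorov inequality on $[t/2,2t]$ interpolates between the case $k=3$ and (i). It yields $|\partial_t^2p_t(x,y)|\lesssim t^{-5/2}e^{-c\zeta}$. By Taylor's formula, a nonnegative function $f$ on $[t/2,2t]$ satisfies $f'(t)^2\lesssim f(t)(\sup|f''|+t^{-2}f(t))$. Hence $(\partial_tp_t)^2/p_t\lesssim t^{-5/2}e^{-c\zeta}$, which proves the case $(i,j)=(1,0)$. Finally,
\[
\partial_t\partial_xp_t(x,y)=\int\partial_xp_{t/2}(x,w)\,\dot p_{t/2}(w,y)\,\mu(w)\,dw,
\]
where the dot denotes the time derivative. By the Cauchy--Schwarz inequality,
\[
\frac{(\partial_t\partial_xp_t(x,y))^2}{p_t(x,y)}\le\int\frac{(\partial_xp_{t/2}(x,w))^2}{p_{t/2}(x,w)}\,\frac{\dot p_{t/2}(w,y)^2}{p_{t/2}(w,y)}\,\mu(w)\,dw .
\]
Integration in $y$ proves the case $(1,1)$.
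\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The map $f\mapsto f'/\rho$ is an isometry from $H^1$ modulo constants, with the norm $\mathcal E^{1/2}$, onto $L^2(\rho)$. If $Lu=-\lambda u$, then $w=u'/\rho$ vanishes at $0$ and $1$, and $w'=-\lambda\mu u$. So $Aw=\lambda w$. Expanding in eigenfunctions proves the first identity. For $f,g\in H^1$, reversibility gives
\begin{align*}
\int g'\,lf'&=\frac1{2\Delta}\E\big[(f(X_\Delta)-f(X_0))(g(X_\Delta)-g(X_0))\big]=\frac1\Delta\langle f-P_\Delta f,g\rangle_\mu\\
&=\frac1\Delta\int_0^\Delta\int\frac{g'(P_tf)'}\rho\,dt=\int g'\,\kappa(A)(f'/\rho).
\end{align*}
This is the second identity.

The bound on the kernel $l(y,y')=(2\Delta)^{-1}\P(y,y'\in J_0)$ follows by integrating Lemma \ref{lem:heat}(i). The semigroup $e^{-tA}$ belongs to the diffusion with $\mu$ and $\rho$ interchanged, killed at the boundary. Its kernel is dominated by that of the reflected version, to which Lemma \ref{lem:heat}(i) applies. By the maximal inequality in that lemma, the probability of being killed before time $\Delta$, starting from $[a/2,1-a/2]$, is $O(e^{-c/\Delta})$. Since $l\rho=\Delta^{-1}\int_0^\Delta e^{-tA}1\,dt$, the last claim follows.
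\end{proof}

\end{document}
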